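# Dodging the rot in infinitely many-armed bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the rotting infinitely many-armed bandits of Kim, Vojnović and Yun, in which the rotting rate $\varrho_t$ belongs to the round and is suffered by whichever arm is pulled in it. We ask how much a learner gains by choosing which arm takes the damage. If $\varrho_t$ is announced just before round $t$, we show that the optimal regret is $\tilde\Theta(\sqrt T+\sum_t\varrho_t^{1/3})$ for every sequence of rates. This can be polynomially smaller than the known bounds in terms of the maximum rate, the total rotting or the number of changes. Our main result concerns a learner that receives $N$ forecasts of the rates, one of which is correct. We show that the optimal additive price of not knowing which is
$$\min\{N^{1/3}\sqrt T,\ T^{3/4}\log^{1/4}(eN),\ T\},$$
for all $N$ and $T$, up to factors poly-logarithmic in $T$ alone. The policy attaining it deliberately wears out a few arms in order to test all forecasts at once.

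## 1 Introduction

In the model of Kim, Vojnović and Yun [1], a learner has an unlimited supply of arms whose initial means are uniform on $[0,1]$. The arm pulled in round $t$ loses $\varrho_t$ from its mean. If all rates are at most $\bar\varrho$, the worst-case regret is $\tilde\Theta(\max\{\bar\varrho^{1/3}T,\sqrt T\})$.

This model has an unusual feature. In the classical rotting bandit, decay is a function of the arm and its number of pulls. In [1] it is a function of the round, so the learner chooses the victim. It could keep its best arms for gentle rounds and spend cheap arms on harsh ones. This matters whenever wear depends on the job, as when tools are assigned to materials of different hardness.

We ask what this choice is worth, and whether one can learn to make it. Learning is difficult because the damage done in a round is never observed. It appears only in later rewards of the same arm, added to all earlier damage and to noise. Our answers are expressed through
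$$\Phi(\varrho)=\sum_{t=1}^T\varrho_t^{1/3},\qquad \Psi(N,T)=\min\{N^{1/3}\sqrt T,\ T^{3/4}\log^{1/4}(eN),\ T\}.$$

### 1.1 Summary of our contributions

When rates are announced, the optimal regret is $\tilde\Theta(\sqrt T+\Phi(\varrho))$ for every sequence $\varrho$ (Theorems 3.1 and 4.1). Write $V_T=\sum_t\varrho_t$, and let $S_T$ count the nonzero rates. Then
$$\Phi(\varrho)\le V_T^{1/3}T^{2/3}\le\bar\varrho^{1/3}T,\qquad \Phi(\varrho)\le\sqrt{S_TT}.$$
The right-hand sides are the rates obtained in [1, 2, 3] without announcements. For example, if $\sqrt T$ rounds have rate 1 and the rest have rate 0, the best of these rates is $T^{3/4}$, whereas ours is $\sqrt T$.

When the learner receives $N$ forecasts, one of them correct, we give a policy with regret $\tilde O(\Phi(\varrho)+\Psi(N,T))$ (Theorem 4.2). This covers rates $\varrho_t=f(x_t)$, where $x_t$ is an observed context from any fixed sequence and $f$ is an unknown member of a finite class.

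The term $\Psi(N,T)$ is optimal in every regime (Theorem 3.2). This holds even if all forecasts are given in advance and any poly-logarithmic factor is allowed in front of $\Phi$. By contrast, a price of $\sqrt{T\log(eN)}$ suffices if each rate is revealed after its round (Remark 4.4).

One policy achieves our bound and also retains the known rates in $V_T$ and $S_T$ when every forecast is wrong (Corollary 4.3).

### 1.2 Related work

Stationary bandits with infinitely many arms were studied in [4, 5, 6], among others. Rotting with finitely many arms was studied in [7, 8], where decay is attached to the arm and cannot be redirected.

The closest works combine the two settings. After [1], Kim, Vojnović and Yun [2] obtained the rates $V_T^{1/3}T^{2/3}+\sqrt T$ and $\sqrt{(S_T+1)T}$ for the uniform reservoir. Suk and Kim [3] attained these rates without tuning, for bounded rewards, and refined them using significant shifts. Both papers allow adaptive adversaries and more general reservoirs, which we do not. Neither gives the learner information about individual rounds. Our threshold routine is a variant of those in [1, 6], and restarting when the observed regret is large is an idea from [3].

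Several other ideas come from elsewhere. Routing rounds by their rates resembles size-interval task assignment in queueing [9]. Lists of predictions and hypothesis classes are used in online algorithms [10, 11], and our elimination scheme descends from the halving algorithm [12]. Our random superposition of forecasts is inspired by the "unbalancing lights" argument [13]. The lower bound combines near-orthogonality, as in statistical-query lower bounds [14], with Assouad's method.

## 2 Problem formulation

Fix $T\ge3$ and a deterministic *schedule* $\varrho\in[0,1]^T$. Initial means $\mu_1(a)$ are independent and uniform on $[0,1]$. In round $t$, policy $\pi$ pulls a new or previously used arm $a_t$ and observes $r_t=\mu_t(a_t)+\eta_t$. Then
$$\mu_{t+1}(a_t)=\mu_t(a_t)-\varrho_t,$$
and no other mean changes. As in [1], means may become negative. The noise variables are centered, 1-sub-Gaussian, and independent of one another and of all other primitive randomness.

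We call $1-\mu_t(a)$ the *gap* of arm $a$, $U_a=1-\mu_1(a)$ its *initial gap*, and $1-r_t$ the *loss*. The regret is
$$R^\pi(T)=\sum_{t=1}^T(1-\mu_t(a_t))\le T^2.$$

In the *announced* setting, the policy sees $\varrho_t$ before choosing $a_t$. In the *forecast* setting, there is a fixed list $\mathcal F$ of $N$ schedules, called *candidates*, one of which is $\varrho$. The policy sees $(f_t)_{f\in\mathcal F}$ before choosing $a_t$. Repeated entries count as separate candidates.

Logarithms are natural, $L=\lceil12\log T\rceil\ge14$, and a *dyadic* number is one of $1,\frac12,\frac14,\dots$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$, but never of $\log N$. The letter $c$ denotes positive universal constants. We do not optimize constants or logarithmic factors.

## 3 Regret lower bounds

The first bound applies to each schedule individually.

**Theorem 3.1.** *For every schedule $\varrho$ and every policy, even one that knows $\varrho$ and observes no noise,*
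$$\mathbb E[R^\pi(T)]\ge\frac15\left(\sqrt T+\frac{\Phi(\varrho)}{\log^{1/3}(eT)}\right).$$

*Proof sketch.* Give round $t$ a credit of $\theta\varrho_t^{1/3}+b$. For small $\theta$ and $b$, a new arm's expected regret exceeds the credit it can collect, however it is used. The full proof is in Appendix A.2.

The second bound gives the price of uncertainty about the schedule.

**Theorem 3.2.** *Suppose the noise is standard Gaussian. For all $T\ge3$, $N\ge1$ and $K\ge1$, there is a list $\mathcal F$ of $N$ schedules with the following property. For every policy, even one given all of $\mathcal F$ in advance, some $\varrho\in\mathcal F$ satisfies*
$$\mathbb E[R^\pi(T)]\ge K\Phi(\varrho)+\frac{c\,\Psi(N,T)}{K^4\log T}.$$

The price thus grows as $N^{1/3}$ until $N\approx T^{3/4}$, and as $\log^{1/4}N$ afterwards. A term $T^{3/4}$ also occurs in [1], as the cost of adapting to $\bar\varrho$, and [3] removes that cost for bounded rewards. For adapting to the timing of the rot, such a term is unavoidable.

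*Proof sketch.* Each candidate has rate $\beta$ on a small random fraction of the rounds. A learner that cannot identify the correct one has regret $R\approx\beta^{1/3}T$, which exceeds $K\Phi$ if the fraction is small enough. The candidates are nearly orthogonal. Consequently, a learner with regret $R$ gathers information of order at most
$$\beta R+\frac{\beta^{1/2}R^{3/2}}N\approx\frac{R^4}{T^3}+\frac{R^3}{NT^{3/2}}$$
about a typical candidate. This is small when $R\ll\min\{T^{3/4},N^{1/3}\sqrt T\}$. Concatenating independent instances gives the factor $\log^{1/4}N$. The full proof is in Appendix A.3.

## 4 Algorithms and regret upper bounds

Both algorithms use a threshold routine $\mathrm{TP}(\delta)$. A *run* of it has its own arms and acts only in rounds passed to it. It keeps pulling its current arm. After that arm's $n$-th pull, it replaces the arm by a new one if the arm's total loss exceeds $2\delta n+\sqrt{Ln}$.

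### 4.1 An algorithm knowing the current rotting rate

> **Algorithm 1: Routed Threshold Policy**
>
> Keep one run of $\mathrm{TP}(\lambda)$ for each dyadic $\lambda$. Pass round $t$ to the run with the smallest $\lambda\ge\max\{\varrho_t^{1/3},T^{-1/2}\}$.

**Theorem 4.1.** *In the announced setting, Algorithm 1 satisfies*
$$\mathbb E[R^\pi(T)]=O\big(L^3(\sqrt T+\Phi(\varrho))\big).$$

*Proof sketch.* Finding an arm of gap $\lambda$ costs about $1/\lambda$, and the arm can absorb damage $\lambda$. Round $t$ therefore costs about $\lambda+\varrho_t/\lambda^2$, which is smallest at $\lambda\approx\varrho_t^{1/3}$. The full proof is in Appendix A.4.

### 4.2 An algorithm not knowing which forecast is correct

Write $\Psi=\Psi(N,T)$. If $\Psi=T$, the policy pulls a new arm in every round. Otherwise, let $\lambda_0$ be the smallest dyadic number at least $\Psi/T$. The *levels* are the dyadic numbers $\lambda\ge\lambda_0$, of which there are at most $L$. Set
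$$M=\min\{N,\lambda_0^{-3}\},\qquad \kappa=\lceil10^5LM^{1/3}\rceil,\qquad B=\kappa^2/\lambda_0,$$
$$k_\lambda=\kappa/\lambda^2,\qquad n_\lambda=B/\lambda,\qquad H_\lambda=20L\kappa\lambda.$$
The numbers $k_\lambda$ and $n_\lambda$ are integers, and $k_\lambda/n_\lambda\le1/\kappa\le1/4$.

The policy works in *phases* and maintains a list $\mathcal V$ of surviving candidates. Each phase uses new arms and new independent standard Gaussians $(\xi_f)_{f\in\mathcal V}$. Each round is assigned a level. Within a phase, the rounds of level $\lambda$ pass through four stages.

1. **Search** ($k_\lambda$ rounds). Use a new run of $\mathrm{TP}(\lambda)$. Its most-pulled arm becomes the level's *probe*.
2. **First reading** ($k_\lambda$ rounds). Pull the probe.
3. **Writing** ($n_\lambda$ rounds). Pull the probe with probability
$$p_t=\frac{k_\lambda}{3n_\lambda}\operatorname{clip}_{[1,3]}\!\left(2+\frac{y_t}{2\sqrt{LN}}\right),\qquad y_t=\sum_{f\in\mathcal V}\xi_f\mathbf 1\{f_t>\lambda^3/16\}.$$
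Otherwise, pass the round to the level's second run of $\mathrm{TP}(\lambda)$.
4. **Second reading** ($k_\lambda$ rounds). Pull the probe.

The *measured wear* $\hat w$ is the average loss in the second reading minus that in the first. The *predicted wear* $w(f)$ is the value that $\hat w$ would take under schedule $f$, without noise, for the pulls actually made. The initial gap cancels, so the policy can compute $w(f)$.

The *lab rounds* of a level are all its rounds except those passed to its second run. The policy also maintains a set $\mathcal W\subseteq\mathcal V$. A candidate $f$ is *calm* if $f\in\mathcal W$ and, for every level $\lambda$, the sum of $f_t$ over that level's lab rounds so far in the phase is below $H_\lambda$.

> **Algorithm 2: Probing Threshold Policy**
>
> Initialize $\mathcal V=\mathcal F$. At the start of each phase, set $\mathcal W=\mathcal V$ and $C(f)=0$ for $f\in\mathcal V$. In round $t$:
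>
> 1. Let $\lambda_t$ be the smallest level $\lambda$ with $\frac1{|\mathcal V|}\sum_{f\in\mathcal W}\min\{f_t,H_\lambda\}\le\lambda^3$.
> 2. Put $h_t(f)=\min\{f_t,H_{\lambda_t}\}\mathbf 1\{f\in\mathcal W\}$ and add $h_t(f)/\lambda_t^2$ to $C(f)$. Remove from $\mathcal W$ every $f$ with $C(f)>16LB$.
> 3. Play according to the current stage of level $\lambda_t$.
> 4. **Alarm.** If the phase's total loss exceeds $300L^4B$, delete all calm candidates from $\mathcal V$ and end the phase.
> 5. **Wear test.** Otherwise, if level $\lambda_t$ has completed its second reading, delete from $\mathcal V$ every $f$ with $|\hat w-w(f)|>2\sqrt{L/k_{\lambda_t}}$ and end the phase.
>
> If $\mathcal V$ becomes empty, pull a new arm in every remaining round.

Step 1 is well defined because $\lambda=1$ always qualifies.

**Theorem 4.2.** *For every list $\mathcal F$ of $N$ schedules and every $\varrho\in\mathcal F$, Algorithm 2 satisfies*
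$$\mathbb E[R^\pi(T)]=O\big(L^4\,\Phi(\varrho)+L^9\,\Psi(N,T)\big).$$

*Proof sketch.* The alarm limits the regret of a phase to $\tilde O(B)$. It also halves $\mathcal V$, since at least half the candidates are calm. If a phase contributes $\Omega(B)$ to $\Phi+\lambda_0T$, its regret is affordable.

In the remaining phases, the average forecast overstates the damage. A probe pulled $k$ times has typical predicted wear about $\lambda^3k$. The random writing probabilities correlate its pulls with every candidate at once, at relative strength $N^{-1/2}$. The coin tosses alone give strength $k^{-1/2}$. The difference becomes measurable when $\lambda^3k/\sqrt M\gtrsim k^{-1/2}$, which explains the choice of $k_\lambda$.

Such a phase deletes an $\Omega(L^{-2})$ fraction of $\mathcal V$ in expectation. The total regret is therefore $\tilde O(\Phi+\lambda_0T+B\log(eN))$. The full proof is in Appendix A.5.

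**Corollary 4.3.** *There is a policy, with the same inputs as Algorithm 2, whose expected regret on every schedule is*
$$\tilde O\big(\sqrt T+\min\{V_T^{1/3}T^{2/3},\sqrt{S_TT}\}\big),$$
*and is also $\tilde O(\Phi(\varrho)+\Psi(N,T))$ whenever $\varrho\in\mathcal F$.*

The proof is in Appendix A.6.

**Remark 4.4.** The polynomial dependence on $N$ comes from observing damage indirectly. Suppose $\varrho_t$ were revealed after round $t$. The plurality forecast of the consistent candidates would be wrong at most $\log_2N$ times. Use it in Algorithm 1, with a floor $\delta$ in place of $T^{-1/2}$. Lemma A.3 bounds the regret by $\tilde O(\Phi+\delta T+\log(eN)/\delta)$, so the price is $\tilde O(\sqrt{T\log(eN)})$.

## 5 Conclusion

When rotting belongs to the round, the sum of the cube roots of the rates determines the regret of an informed learner. We determined the price of approaching this benchmark from a list of forecasts, up to logarithmic factors in the horizon. Our results assume a schedule fixed in advance and uniform initial means. The optimal guarantee when the best forecast is only approximately correct remains open.

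## A Appendix

### A.1 Preliminaries

Let $X$ be a sum of $s$ independent Bernoulli variables, with mean $\mu$. We use the Chernoff bounds
$$\mathbb P(X\ge2\nu)\le e^{-\nu/3}\quad(\nu\ge\mu),\qquad \mathbb P(X\le\mu/2)\le e^{-\mu/8}.$$
For an independent standard Gaussian $Z$, Hoeffding's lemma gives
$$\mathbb Ee^{(X-\mu)^2/s}=\mathbb Ee^{\sqrt{2/s}\,Z(X-\mu)}\le\mathbb Ee^{Z^2/4}=\sqrt2.\tag{1}$$
We also use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the Bernoulli bound $\mathrm{kl}(p',p)\le(p'-p)^2/(p(1-p))$.

Number the arms in order of first use. Whether arm $i$ is ever used is independent of $U_i$. Hence, for bounded $\phi$ and uniform $U$,
$$\mathbb E\sum_{a\text{ used}}\phi(U_a)=\mathbb E[\phi(U)]\cdot\mathbb E[\text{number of arms used}].\tag{2}$$

### A.2 Proof of Theorem 3.1

Put $\theta=\frac15\log^{-1/3}(eT)$ and $b=1/(5\sqrt T)$. Consider a used arm with initial gap $u$. List the rates at its pulls in reverse chronological order as $x_0,\dots,x_{n-1}$. Its regret is $\sum_j(u+jx_j)$.

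For $j\ge1$ we have $\theta x^{1/3}-jx\le\theta^{3/2}/\sqrt j$, because the left side is positive only if $x^{1/3}<\sqrt{\theta/j}$. Therefore
$$\sum_j(\theta x_j^{1/3}+b-u-jx_j)\le\phi(u):=\theta+b-u+\sum_{j=1}^T\left(\frac{\theta^{3/2}}{\sqrt j}+b-u\right)_+.$$
Since $\mathbb E(x+y-U)_+\le x^2+y^2$ for $x,y\ge0$,
$$\mathbb E\phi(U)\le\theta+b-\tfrac12+\theta^3\log(eT)+Tb^2\le\tfrac25-\tfrac12+\tfrac1{125}+\tfrac1{25}<0.$$
Summing over arms and applying (2) gives $\theta\Phi(\varrho)+bT-\mathbb E[R^\pi(T)]\le0$. ∎

### A.3 Proof of Theorem 3.2

Set $q=(400K)^{-3/2}$ and $m_0=\lceil2^{12}q^{-2}\rceil$. For a vector $b$, write $b(S)=\sum_{s\in S}b_s$.

**Lemma A.1.** *If $n\ge m\ge m_0$, there are $b^1,\dots,b^m\in\{0,1\}^n$ such that:*

*(i) $b^i([n])\le2qn$ for every $i$;*

*(ii) for every $S\subseteq[n]$ with $|S|\ge n/2$, at most $32/q$ indices satisfy $b^i(S)\le qn/4$;*

*(iii) for every $S\subseteq[n]$,*
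$$\frac1m\sum_i\big(b^i(S)-q|S|\big)^2\le|S|+\frac{2|S|^2\log n}m.$$

*Proof.* Draw all entries independently from $\mathrm{Bernoulli}(q)$. We have $qn\ge64\sqrt n\ge32\log n$, so (i) fails with probability at most $me^{-qn/3}\le n^{-9}$.

With $h=\lceil32/q\rceil$, a union bound over sets and $h$-tuples of distinct indices shows that (ii) fails with probability at most $2^nm^he^{-hqn/16}\le(2/e)^n$.

For a fixed set of size $s\ge1$, (1) and Markov's inequality show that (iii) fails with probability at most $2^{m/2}e^{-m}n^{-2s}\le n^{-2s}$. There are at most $n^s$ such sets, so (iii) fails with probability at most $1/(n-1)$. The three bounds sum to less than 1. ∎

**Lemma A.2.** *Let $m\ge m_0$, $n\ge m^{4/3}$ and $D\ge1$ be integers with $nD\le T$. There is a list of $m^D$ schedules such that every policy, on one of them, has*
$$\mathbb E[R^\pi(T)]\ge K\Phi(\varrho)+\frac{\varepsilon nD}2,\qquad \varepsilon=2^{-7}q^{5/3}\left(\frac m{\log n}\right)^{1/3}n^{-1/2}.$$

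*Proof.* Put $T'=nD$ and $\beta=2^{17}\varepsilon^3/q\le1$. Split the first $T'$ rounds into $D$ segments, each identified with $[n]$. A schedule is indexed by $(i_1,\dots,i_D)\in[m]^D$. Its rate at position $s$ of segment $j$ is $\beta$ if $b^{i_j}_s=1$, and $q^3\beta$ otherwise. Rates after $T'$ are zero. By (i),
$$K\Phi(\varrho)\le3Kq\beta^{1/3}T'\le153Kq^{2/3}\varepsilon T'\le\varepsilon T'/2.$$

From now on consider only the first $T'$ rounds, and let $R$ be their regret. Choose the indices independently and uniformly. It suffices to derive a contradiction from $\mathbb ER\le\varepsilon T'$.

**Low regret forces three events.** Put $\delta=32\varepsilon$ and $k_0=\lfloor1/(2048\varepsilon^2)\rfloor\ge1/(4096\varepsilon^2)$. Let $A$ be the set of rounds whose arm is pulled at least $k_0$ more times, and let $A_j$ be its part in segment $j$.

By (2), the expected number of arms used is at most $2\mathbb ER$. So the expected number of used arms with initial gap at most $\delta$ is at most $2\delta\varepsilon T'$. A round outside $A$ is either among the last $k_0$ pulls of such an arm or has gap above $\delta$. Thus
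$$\mathbb E[T'-|A|]\le2k_0\delta\varepsilon T'+\varepsilon T'/\delta\le T'/16.\tag{3}$$

The damage of each round in $A$ is paid at least $k_0$ times. Hence $R\ge k_0\beta\sum_jb^{i_j}(A_j)$, and
$$\mathbb E\sum_jb^{i_j}(A_j)\le qT'/32.\tag{4}$$

Let $S_{t,j}$ be the set of rounds of segment $j$, before $t$, in which $a_t$ was pulled. Put $Q_j=\sum_{t\le T'}|S_{t,j}|$. Every rate is at least $q^3\beta$, so
$$\mathbb E\sum_jQ_j\le\frac{DQ^*}8,\qquad Q^*:=\frac{8\varepsilon n}{q^3\beta}=\frac{2^{-14}n}{q^2\varepsilon^2}.\tag{5}$$

Define
$$E_{j,i}=\{|A_j|\ge n/2,\quad b^i(A_j)\le qn/4,\quad Q_j\le Q^*\}.$$
For uniformly random $j$, (3)–(5) and Markov's inequality show that each condition of $E_{j,i_j}$ fails with probability at most $1/8$. We may therefore fix $j$ and all indices other than $i_j$ so that
$$\frac1m\sum_iP_i(E_{j,i})\ge\frac58.\tag{6}$$
Here $P_i$ is the joint law of the initial means and the history when $i_j=i$.

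**The events are unlikely.** Modify the policy as follows: once its next pull would take the running value of $Q_j$ above $Q^*$, it uses only new arms. This preserves (6), and now $Q_j\le Q^*$ always. If $|S_{t,j}|=k$, the arm $a_t$ has contributed at least $k(k+1)/2$ to $Q_j$. Hence $|S_{t,j}|\le\sqrt{2Q^*}$ and $\sum_t|S_{t,j}|^2\le\sqrt2\,(Q^*)^{3/2}$.

Let $P_0$ be the law when segment $j$ has the constant rate $q^3\beta+q(1-q^3)\beta$. The Gaussian chain rule and (iii) give
$$\begin{aligned}\frac1m\sum_i\mathrm{KL}(P_0\|P_i)&\le\frac{\beta^2}2\,\mathbb E_0\sum_t\frac1m\sum_i\big(b^i(S_{t,j})-q|S_{t,j}|\big)^2\\&\le\frac{\beta^2Q^*}2+\frac{\sqrt2\,\beta^2(Q^*)^{3/2}\log n}m\\&=\frac{2^{19}\varepsilon^4n}{q^4}+\frac{\sqrt2\,2^{13}\varepsilon^3n^{3/2}\log n}{q^5m}\\&\le2^{-9}+\sqrt2\,2^{-8}<\frac1{32}.\end{aligned}$$
The last line uses $m^{4/3}\le n$. By the inequalities of Pinsker and Jensen, the average total variation distance between $P_i$ and $P_0$ is at most $1/8$.

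The events $E_{j,i}$ depend only on the actions. By (ii), each action sequence belongs to at most $32/q$ of them. The left side of (6) is thus at most $32/(qm)+1/8<5/8$, a contradiction. ∎

**Choosing the parameters.** Put $n_0=\lceil m_0^{4/3}\rceil$, so that $m_0=\Theta(K^3)$ and $n_0=\Theta(K^4)$. Lists may be padded by repetitions.

If $N<m_0$ or $T<n_0$, then $\Psi=O(K^2\sqrt T)$. Theorem 3.1 applied to the zero schedule proves the claim.

Otherwise, Lemma A.2 gives an additive term of at least $cK^{-5/2}Dm^{1/3}\sqrt n/\log^{1/3}T$. Choose its parameters as follows.

- If $N\le T$, take $D=1$, $n=T$ and $m=\min\{N,\lfloor T^{3/4}\rfloor\}$. Then $Dm^{1/3}\sqrt n\ge c\Psi/\log^{1/4}T$.
- If $N>T$, take $D=\min\{\lfloor\log N/\log T\rfloor,\lfloor T/n_0\rfloor\}$, $n=\lfloor T/D\rfloor$ and $m=\lfloor n^{3/4}\rfloor$. Then $m^D\le N$ and
$$Dm^{1/3}\sqrt n\ge cD^{1/4}T^{3/4}\ge\frac{c\Psi}{K\log^{1/4}T}.$$

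In both cases the hypotheses of Lemma A.2 hold, and the additive term is at least $c\Psi/(K^4\log T)$. ∎

### A.4 Proof of Theorem 4.1

We first define two events, which are also used for Algorithm 2.

Let $\mathcal E_1$ be the event that the noise sums to at most $\sqrt{Ln}$ in absolute value over any $n$ consecutive rounds, and over any $n$ consecutive pulls of one arm. Membership of a round in each such set is predictable. The exponential supermartingale bound and a union bound give $\mathbb P(\mathcal E_1^c)\le4T^3e^{-L/2}\le4T^{-3}$.

Give each of the at most $T$ runs its own infinite sequence of arms. For a dyadic $\delta\ge1/T$, call an arm *good* if $U_a\le\delta$, and cut the sequence into *episodes*, each ending at a good arm. Write $\bar U_a=\max\{U_a,\delta\}$. Let $\mathcal E_2$ be the event that, for all runs and all such $\delta$, each of the first $T$ episodes satisfies
$$\sum_{a\text{ in the episode}}1/\bar U_a\le L^2/\delta.\tag{7}$$

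For dyadic $x\ge2\delta$, the number of arms in an episode with $U_a\le x$ is geometric with parameter $\delta/x$. It exceeds $Lx/\delta$ with probability at most $e^{-L}$. If it does not, arms with $U_a\in(x/2,x]$ contribute at most $2L/\delta$ to (7). Summing over $x$ and adding the good arm gives at most $(2L\log_2T+1)/\delta\le L^2/\delta$. A union bound yields $\mathbb P(\mathcal E_2^c)\le T^{-8}$.

**Lemma A.3.** *Suppose a run of $\mathrm{TP}(\delta)$, with dyadic $\delta\ge1/T$, has so far served a nonempty set $S$ of rounds. Put $G=1+\delta^{-1}\sum_{t\in S}\min\{\varrho_t,\delta\}$. On $\mathcal E_1\cap\mathcal E_2$:*

*(a) its regret is at most $8\delta|S|+17L^3G/\delta$;*

*(b) its most-pulled arm has initial gap at most $4\delta+17L^3G/(\delta|S|)$.*

*Proof.* A discarded arm has average gap above $2\delta$. If it is good, it has suffered damage above $\delta$, so its rounds contribute at least $\delta$ to $\sum_{t\in S}\min\{\varrho_t,\delta\}$. The run therefore enters at most $G$ episodes, and
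$$\sum_{a\text{ used}}1/\bar U_a\le L^2G/\delta.\tag{8}$$

Consider an arm pulled $n_a=n'+1$ times. It was retained after its first $n'$ pulls, so their regret $x$ satisfies
$$U_an'\le x\le2\delta n'+2\sqrt{Ln'}.$$
If $U_a>4\delta$, this gives $\sqrt{Ln'}\le4L/U_a$, and hence
$$n_a\le17L/U_a^2.\tag{9}$$
If $U_a\le4\delta$, then $\sqrt{Ln'}\le\delta n'+L/(4\delta)\le\delta n'+L/\bar U_a$. In both cases $x\le4\delta n_a+8L/\bar U_a$. The last pull has gap at most $x+1$, so the arm's regret is at most $8\delta n_a+17L/\bar U_a$. Summing and using (8) proves (a).

For (b), suppose the most-pulled arm has initial gap $u>4\delta$. Apply (9) to that arm and to every arm with $U_a\ge u$. This shows that $n_a\le17L/(u\bar U_a)$ for all used arms. By (8), $|S|\le17L^3G/(u\delta)$. ∎

Let $\lambda_t$ be the threshold used by Algorithm 1 in round $t$. Since $\varrho_t\le\lambda_t^3$, summing (a) over the runs gives regret at most
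$$25L^3\sum_t\lambda_t+34L^3\sqrt T.$$
Also $\lambda_t\le2(\varrho_t^{1/3}+T^{-1/2})$. The complement of $\mathcal E_1\cap\mathcal E_2$ contributes $O(1)$ to the expectation. ∎

### A.5 Proof of Theorem 4.2

If $\Psi=T$, the expected regret is $T/2$. Assume $\Psi<T$, and fix one correct entry $\varrho$ of $\mathcal F$.

Given a phase's starting time and its list $\mathcal V$, Steps 1 and 2 do not depend on rewards or coins. They determine the *plan* of the phase, meaning the level and stage that each round would have if no alarm sounded. The plan ends when some level completes its second reading, or at time $T$. For the analysis, draw the coins of all planned writing rounds at the start of the phase. Let $z_t=1$ if the coin selects the probe, and $z_t=0$ otherwise.

Let $\mathcal E_3$ be the event that, in every phase and at every level $\lambda$, at most $2k_\lambda$ coins select the probe. Given $\xi$, each such count has mean at most $k_\lambda$, so its bound fails with probability at most $e^{-k_\lambda/3}\le e^{-L}$. Hence $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ satisfies $\mathbb P(\mathcal E^c)\le5T^{-3}$.

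Write $\operatorname{avg}$ for an average over $\mathcal V$. Level $\lambda$ has at most $4n_\lambda$ rounds in a phase. Therefore, within any phase,
$$\operatorname{avg}_fh_t(f)\le\lambda_t^3,\qquad \operatorname{avg}_fC(f)\le\sum_t\lambda_t\le4LB,\qquad C(f)\le32LB.\tag{10}$$
The last bound holds because a single increment of $C(f)$ is at most $20L\kappa/\lambda_0\le16LB$. Since $H_\lambda$ increases with $\lambda$, the minimality in Step 1 also gives
$$\operatorname{avg}_fh_t(f)>\lambda_t^3/8\quad\text{whenever }\lambda_t>\lambda_0.\tag{11}$$

**Lemma A.4.** *On $\mathcal E$:*

*(a) each phase has regret at most $603L^4B$;*

*(b) each alarm deletes at least half of $\mathcal V$;*

*(c) $\varrho$ is never deleted.*

*Proof.* (a) A phase has at most $8B/\lambda_0\le8B^2$ rounds. Its running loss and running regret thus differ by at most $\sqrt{8L}\,B\le L^4B$. Before its last round, its regret is at most $301L^4B$. The last gap is at most 1 if the arm is new. Otherwise, it exceeds that arm's previous gap, incurred in the same phase, by at most 1. This proves (a).

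(b) By (10), at most a quarter of $\mathcal V$ lies outside $\mathcal W$. Level $\lambda$ has at most $5k_\lambda$ lab rounds, so
$$\operatorname{avg}_f\sum_{\text{lab rounds of }\lambda}h_t(f)\le5k_\lambda\lambda^3=\frac{H_\lambda}{4L}.$$
If $f\in\mathcal W$ violates the calmness condition at this level, its sum is at least $H_\lambda$. Markov's inequality and a union bound over levels show that at most another quarter of $\mathcal V$ is not calm.

(c) Suppose $\varrho$ is calm at some round. Since $H_\lambda\ge\lambda$, the phase so far satisfies
$$\sum_t\frac{\min\{\varrho_t,\lambda_t\}}{\lambda_t^2}\le C(\varrho)\le16LB.$$
There are at most two runs per level. By Lemma A.3(a), their total regret is at most
$$32LB+17L^3(4/\lambda_0+16LB)\le280L^4B.$$

A completed search at level $\lambda$ has $G\le1+H_\lambda/\lambda\le21L\kappa$. By Lemma A.3(b), its probe has initial gap at most $361L^4\lambda\le L^3\kappa\lambda$. All pulls of the probe are lab rounds, so its total damage is below $H_\lambda\le L^3\kappa\lambda$. Its at most $4k_\lambda$ pulls after the search therefore cost at most $8L^3\kappa^2/\lambda$. Summing over levels gives at most $16L^3B\le2L^4B$.

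Including noise, the phase's loss is at most $283L^4B$. Thus no alarm sounds while $\varrho$ is calm. Finally, $\mathcal E_1$ gives $|\hat w-w(\varrho)|\le2\sqrt{L/k_\lambda}$, so the wear test retains $\varrho$ as well. ∎

Suppose a plan ends with the completion of level $\lambda$. Call a writing round of that level *quiet* if $\varrho_t\le\lambda^3/32$. Call the phase *informative* if $\varrho\in\mathcal V$, $\lambda>\lambda_0$, and at least half of these writing rounds are quiet. This property is determined at the start of the phase.

In an informative phase, write
$$k=k_\lambda,\quad n=n_\lambda,\quad H=H_\lambda,\quad p=k/n,\quad s=4\sqrt{L/k}.$$
Let $Y$ be the fraction of $g\in\mathcal V$ with $|w(g)-w(\varrho)|>s$, where the predicted wear is computed from the plan and its coins. In particular, $Y$ is defined even if an alarm interrupts the phase.

**Lemma A.5.** *Conditionally on the history at the start of an informative phase, $\mathbb EY\ge c/L^2$.*

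*Proof.* **Many candidates overstate the damage.** Let $I_g$ be the set of quiet writing rounds with $g_t>\lambda^3/16$, and put $m_g=\sum_{t\in I_g}h_t(g)$. By (11) and (10),
$$\operatorname{avg}_gm_g\ge\frac n2\left(\frac{\lambda^3}8-\frac{\lambda^3}{16}\right)=\frac{\lambda^3n}{32},\qquad m_g\le32L\lambda^2B=32L\lambda^3n.$$
So at least a $1/(2048L)$ fraction of candidates have $m_g\ge\lambda^3n/64$. Fix such a $g$. It suffices to show that $|w(g)-w(\varrho)|>s$ with probability at least $c/L$.

Put $e_t=g_t-\varrho_t$. Every writing pull falls between the two readings, so
$$X:=w(g)-w(\varrho)=x_0+\sum_{t\text{ writing}}z_te_t,$$
where $x_0$ depends only on the plan. On $I_g$ we have $e_t\ge g_t/2>0$. Consequently,
$$p\sum_{t\in I_g}\min\{e_t,H\}\ge pm_g/2\ge\kappa\lambda/128.$$
Split $I_g$ into $I^+=\{t\in I_g:e_t>2s\}$ and $I^-=I_g\setminus I^+$. One of these sets contributes at least $\kappa\lambda/256$ to the left side. Recall that $p/3\le p_t\le p\le1/4$.

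**Case of large differences.** Suppose $I^+$ does. Then $p|I^+|\ge1/(5120L)$. Choose $J\subseteq I^+$ with $1/(5120L)\le p|J|\le1/2$, which is possible because $p\le1/4$.

Condition on $\xi$ and on the coins outside $J$. The probability that no coin in $J$ succeeds is at least $1/2$. The probability that exactly one succeeds is at least $p|J|/6$. If $|X|\le s$ on the first event, then $X>s$ on the second. Therefore $\mathbb P(|X|>s)\ge1/(30720L)$.

**Case of small differences.** Suppose $p\sum_{t\in I^-}e_t\ge\kappa\lambda/256$. We construct alternative writing probabilities $p'_t$ and a number $\gamma>0$ with four properties:

1. The resulting coin vector $z'$ has law within total variation distance $1/4$ of the law of $z$.
2. $(p'_t-p_t)e_t\ge0$ in every writing round.
3. With probability at least $1-2T^{-5}$ over $\xi$, we have $p'_t-p_t=p\gamma$ throughout $I^-$.
4. $\gamma\kappa\lambda\sqrt k\ge40960\sqrt L$.

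If $M=N$, increase $\xi_g$ by $1/4$, decrease $\xi_\varrho$ by $1/4$, and recompute the probabilities. The two Gaussian laws have KL divergence $1/16$, which gives property 1. The change in $y_t$ is
$$\tfrac14\big(\mathbf 1\{g_t>\lambda^3/16\}-\mathbf 1\{\varrho_t>\lambda^3/16\}\big).$$
It is zero or has the sign of $e_t$, which gives property 2, and it equals $1/4$ on $I^-$. With probability at least $1-2Te^{-L/2}$, all $|y_t|\le\sqrt{LN}$, and clipping is then inactive both before and after the change. Property 3 thus holds with $\gamma=1/(24\sqrt{LN})$. For property 4,
$$\gamma\kappa\lambda\sqrt k=\frac{\kappa^{3/2}}{24\sqrt{LN}}\ge10^6L.$$

If $M<N$, keep $\xi$ and take $\gamma=1/(6\sqrt k)$. Put $p'_t=p_t+p\gamma$ on $I^-$ and $p'_t=p_t$ elsewhere. Properties 2 and 3 are immediate. Given $\xi$, the KL divergence between the coin laws is at most $n(p\gamma)^2/(p/4)=1/9$, which gives property 1. Here $M^{1/3}=1/\lambda_0$, so
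$$\gamma\kappa\lambda\sqrt k=\kappa\lambda/6\ge10^5L/6\ge40960\sqrt L.$$

Couple $z_t$ and $z'_t$ through a common uniform variable, independently across rounds, and let $X'=x_0+\sum_tz'_te_t$. By property 2,
$$X'-X\ge Z:=\sum_{t\in I^-}(z'_t-z_t)e_t.$$
Condition on any $\xi$ for which the identity in property 3 holds. Then $Z$ is a sum of independent variables in $[0,2s]$. By property 4, its mean satisfies $\mu\ge\gamma\kappa\lambda/256\ge40s$. Its variance is at most $2s\mu$, so Chebyshev's inequality gives $\mathbb P(Z\le\mu/2\mid\xi)\le8s/\mu\le1/5$.

Hence $X'-X>2s$ with probability at least $4/5-2T^{-5}\ge3/4$. On that event, $X$ and $X'$ cannot both lie in $[-s,s]$. Therefore
$$\mathbb P(|X|>s)+\mathbb P(|X'|>s)\ge3/4.$$
By property 1, the two terms differ by at most $1/4$. So $\mathbb P(|X|>s)\ge1/4$. ∎

**Counting phases.** On $\mathcal E$, an informative phase multiplies $|\mathcal V|$ by at most $1-Y/2$. Indeed, either an alarm halves the list, or the wear test deletes every candidate counted by $Y$. Since $\varrho$ survives, the sum of $Y$ over informative phases is at most $2\log N$ on $\mathcal E$. This sum is always at most $T$. Lemma A.5 and the tower property give
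$$\mathbb E[\text{number of informative phases}]=O(L^2\log(eN)).$$

On $\mathcal E$, at most $\log_2N$ phases end with an alarm, and at most one is cut short by the horizon. Any other non-informative phase completes some level $\lambda$. Either $\lambda=\lambda_0$, or at least $n_\lambda/2$ of its rounds have $\varrho_t>\lambda^3/32$. In both cases, its rounds satisfy
$$\sum_t(\lambda_0+\varrho_t^{1/3})\ge B/7.$$
There are therefore at most $7(\lambda_0T+\Phi(\varrho))/B$ such phases.

**Putting the bounds together.** By Lemma A.4(a) and $T^2\,\mathbb P(\mathcal E^c)=O(1)$,
$$\mathbb E[R^\pi(T)]=O\big(L^4(\Phi(\varrho)+\lambda_0T)+L^6B\log(eN)\big).$$
We have $\Psi\le\lambda_0T\le2\Psi$ and $B=O(L^2M^{2/3}/\lambda_0)$.

- If $\Psi=N^{1/3}\sqrt T$, then $N<T^{3/2}$, so $\log(eN)\le L$. Also $M^{2/3}/\lambda_0\le N^{2/3}T/\Psi=\Psi$.
- If $\Psi=T^{3/4}\log^{1/4}(eN)$, then $M^{2/3}\log(eN)/\lambda_0\le\lambda_0^{-3}\log(eN)\le\Psi$.

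In both cases $B\log(eN)=O(L^3\Psi)$, which proves the theorem. ∎

### A.6 Proof of Corollary 4.3

The *contenders* are Algorithm 2 and the policies $\mathrm{TP}(\delta)$ for dyadic $\delta\ge1/T$. There are at most $L$ of them. By Lemma A.3, $\mathrm{TP}(\delta)$ has expected regret
$$\tilde O\big(\delta T+1/\delta+\min\{V_T/\delta^2,S_T/\delta\}\big).$$
Optimizing $\delta$ gives the first bound of the corollary, and Theorem 4.2 gives the second. These proofs apply unchanged to a contender started afresh at any round and run until $T$. Let $R^*$ be the smallest applicable bound on expected regret.

In epoch $i=0,1,\dots$, run the contenders in turn, each afresh and with new arms. Interrupt a turn when its total loss exceeds $b_i=2^{i+1}\sqrt{LT}$.

On $\mathcal E_1$, an interrupted turn has regret at least $b_i/2$. By the last-round argument of Lemma A.4(a), every turn has regret at most $4b_i$. Epoch $i+1$ is reached only if the best contender is interrupted in epoch $i$. By Markov's inequality, this occurs together with $\mathcal E_1$ with probability at most $2R^*/b_i$.

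Epoch $i+1$ thus contributes at most $4Lb_{i+1}\cdot2R^*/b_i=16LR^*$ to the expected regret on $\mathcal E_1$. On this event no epoch with $b_i>2T^2$ is completed, so there are $O(L)$ epochs. Adding epoch 0 and the contribution of $\mathcal E_1^c$, the expected regret is $O(L^2R^*+L^{3/2}\sqrt T)$. ∎
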